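\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\opt}{opt}
\DeclareMathOperator{\ext}{ext}
\newcommand{\id}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Den}{\mathcal{D}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\CL}{\mathsf{L}}
\newcommand{\CU}{\mathsf{U}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{Exact ranges for R\'enyi mutual information decomposition rules, with an application to information exclusion}
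\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decomposition rules of McKinlay and Tomamichel replace the identity $I(A:B)=H(B)-H(B|A)$ by inequalities between sandwiched R\'enyi quantities whose orders lie on part of a surface. We determine when such rules hold, for finite-dimensional systems and finite positive orders other than one. First, we give a necessary and sufficient condition covering all $\alpha$-$z$ divergences and all positive definite product references. Second, we treat the rules which pair any of the four standard $\alpha$-$z$ mutual informations with any of the three-parameter conditional entropies of Rubboli, Goodarzi and Tomamichel. Here our condition is always sufficient, and it is necessary on a range containing the whole data-processing region of those entropies. On that range, a rule which fails does so by a constant fraction of the number of qubits. Each condition involves two thresholds, one already present for classical states and one purely quantum. As an application we widen the range of orders in the R\'enyi information exclusion relation with the Coles--Piani bound.
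\end{abstract}

\section*{Introduction}

Mutual information can be defined as a relative entropy to a product state, or as the difference $H(\rho_B)-H(B|A)_\rho$. The first definition explains data-processing and the second is the one used in most calculations. For R\'enyi quantities the two no longer agree, and the identity between them has to be replaced by inequalities involving several orders.

Dupuis~\cite{Dup} found such inequalities for the chain rule of the sandwiched conditional entropy. McKinlay and Tomamichel~\cite{MT} adapted his method to mutual information, and McKinlay~\cite[Theorem~3.3]{McK} gave a second derivation from a general divergence inequality. With $\alpha'=\alpha/(\alpha-1)$, their \emph{decomposition rules} read
\[
I_\beta(\rho_{AB}\|\tau_A)\ \gtrless\ H_\gamma(\rho_B)-H_\alpha(\rho_{AB}\|\tau_A),\qquad \alpha'=\beta'+\gamma',
\]
with $\geq$ when $(\alpha-1)(\beta-1)(\gamma-1)$ is positive and $\leq$ when it is negative. The first proof needs $\beta,\gamma\geq\frac12$ and the second needs $\alpha,\beta\geq\frac12$. Whether the ranges can be improved is asked in~\cite{MT}, and the discrepancy between them is left open in~\cite{McK}. Later work has produced chain rules for larger families of entropies (see Section~\ref{sec:lit}). As far as we know, all of these results give only sufficient conditions on the orders.

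We find conditions which are also necessary, and we do so for a much larger class of rules. Suppose that the conditional entropy is built from the divergence $D_{\alpha,z}$ and the mutual information from $D_{\beta,w}$, with $z,w>0$ and orders in $(0,1)\cup(1,\infty)$. Apart from the signs of $\alpha-1$, $\beta-1$ and $\gamma-1$, the answer depends only on how $\gamma'$ compares with the two numbers
\[
\frac{\alpha}{\alpha-1}-\frac{\beta}{\beta-1}\qquad\text{and}\qquad\frac{z}{\alpha-1}-\frac{w}{\beta-1}.
\]
Theorem~\ref{thm:general} gives the exact condition. It also allows $-H_\gamma(\rho_B)$ to be replaced by the sandwiched divergence from any positive definite $\sigma_B$, which makes the decomposition rules and Dupuis' chain rules instances of one inequality. In the sandwiched case it shows that the lower bounds of $\frac12$ can all be dropped, while the surface $\alpha'=\beta'+\gamma'$ is the true boundary.

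In applications each reference operator is either a marginal or is optimised, and the two sides of a rule need not make the same choice. Theorem~\ref{thm:class} shows that these choices only shift the thresholds, by explicit amounts. Its necessity part assumes a mild restriction on the conditional entropy, which holds throughout the data-processing region.

Section~\ref{sec:bg} contains the definitions and earlier results. Section~\ref{sec:int} proves the convexity theorem behind our inequalities. Section~\ref{sec:rules} states the main results and then proves them. Section~\ref{sec:ier} treats information exclusion, and Section~\ref{sec:disc} lists what remains open. Two auxiliary lemmas are proved in the appendix.

\section*{Notation and nomenclature}

All systems are finite-dimensional, logarithms are to base $2$, and powers of a positive operator are taken on its support. Throughout, $\alpha,\beta,\gamma\in(0,1)\cup(1,\infty)$ and $z,w\in(0,\infty)$.

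\begin{center}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\ \hline\hline
$\Den(A)$ $[\Den^*(A)]$ & States [invertible states] on $A$.\\ \hline
$\Pos^*(A)$ & Positive definite operators on $A$.\\ \hline
$\pi_A$ & The maximally mixed state on $A$.\\ \hline
$\|\cdot\|_p$ & The Schatten norm, a quasi-norm when $0<p<1$.\\ \hline
$X\#_\theta Y$ & The geometric mean $X^{1/2}(X^{-1/2}YX^{-1/2})^\theta X^{1/2}$.\\ \hline
$\alpha'$, $t_\alpha$, $t_\beta$ & $\alpha/(\alpha-1)$, \ $z/(\alpha-1)$, \ $w/(\beta-1)$.\\ \hline
$(x)_+$ & $\max\{x,0\}$.\\ \hline
\end{tabular}
\end{center}

\section{Background and current literature}\label{sec:bg}

\subsection{R\'enyi divergence and related quantities}

For a state $\rho$ and a positive definite $\sigma$, the $\alpha$-$z$ divergence~\cite{AD} is
\begin{equation}\label{eq:D}
D_{\alpha,z}(\rho\|\sigma)=\frac1{\alpha-1}\log\tr\left(\rho^{\frac\alpha{2z}}\sigma^{\frac{1-\alpha}z}\rho^{\frac\alpha{2z}}\right)^z
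=t_\alpha\log\left\|\rho^{\frac{\alpha}{2z}}\sigma^{-\frac1{2t_\alpha}}\right\|_{2z}^2 .
\end{equation}
The case $z=1$ is the Petz divergence, and $D_\alpha:=D_{\alpha,\alpha}$ is the sandwiched divergence~\cite{ML,WWY}. We write $D$ for the relative entropy and $H_\gamma(\rho)=-D_\gamma(\rho\|\id)$.

It is convenient to label $(\alpha,z)$ and $(\beta,w)$ by the points
\[
\ba=(\alpha',t_\alpha),\qquad \bb=(\beta',t_\beta),
\]
and to use these as subscripts. The orders above one fill $\Ord_+=(1,\infty)\times(0,\infty)$ and those below one fill $\Ord_-=(-\infty,0)^2$. We call these sets the two \emph{sides}. Points are compared coordinatewise, and $\ba+c$ means that $c\in\R$ is added to both coordinates. Note that $\Ord_+$ is closed upwards and $\Ord_-$ is closed downwards. On each side, $D_\ba$ is non-increasing in $\ba$ (Lemma~\ref{lem:mono}).

As in~\cite{HT}, the generalised mutual information is
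\[
I_{\beta,w}(\rho_{AB}\|\tau_A)=\inf_{\omega_B\in\Den^*(B)}D_{\beta,w}(\rho_{AB}\|\tau_A\otimes\omega_B).
\]
The quantities in the introduction are $I_\beta=I_{\beta,\beta}$ and $H_\alpha(\rho_{AB}\|\tau_A)=-D_\alpha(\rho_{AB}\|\tau_A\otimes\id_B)$.

In the next two definitions we restrict $A$ and $B$ to the supports of the marginals, so that $\rho_A$ and $\rho_B$ are invertible. For $\mu,\nu\in\{0,1\}$, the four standard mutual informations (see, e.g.,~\cite{Burri}) are
\[
I^{\mu\nu}_{\beta,w}(A:B)_\rho=\inf_{\tau_A,\omega_B}D_{\beta,w}(\rho_{AB}\|\tau_A\otimes\omega_B).
\]
Here $\tau_A=\rho_A$ if $\mu=0$, and $\tau_A$ ranges over $\Den^*(A)$ if $\mu=1$. The index $\nu$ governs $\omega_B$ in the same way. For $\lambda\in\R$, the conditional entropy of~\cite{RGT} is
\begin{equation}\label{eq:H}
H^\lambda_{\alpha,z}(B|A)_\rho=-t_\alpha\log\opt_{\xi\in\Den^*(A)}\left\|\rho_{AB}^{\frac\alpha{2z}}\Big(\rho_A^{\frac{\lambda-1}{2t_\alpha}}\xi^{-\frac{\lambda}{2t_\alpha}}\otimes\id_B\Big)\right\|_{2z}^2 .
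\end{equation}
Here and below, $\opt$ is a supremum if the exponent of $\xi$ is non-negative and an infimum otherwise. By homogeneity, its value does not change if we allow all $\xi>0$ with $\tr\xi\leq1$. The choices $\lambda=0$ and $\lambda=1$ give the usual $H^\downarrow_{\alpha,z}$ and $H^\uparrow_{\alpha,z}$.

\subsection{Known chain and decomposition rules}\label{sec:lit}

The rules of~\cite{Dup,MT,McK} rest on Beigi's three-line theorem~\cite{Beigi}. Beigi and Goodarzi~\cite{BG} rederived the chain rules from Pisier's norms~\cite{Pisier}.

The closest later result is the chain rule of Rubboli, Goodarzi and Tomamichel~\cite[Theorem~9.1]{RGT} for the entropies~\eqref{eq:H}. It holds in their data-processing region, under three equations on the parameters. When the last entropy in that rule is sandwiched, the equations give $\ba=\bb+\gamma'$, so this pair of relations originates there. The data-processing region was shown to be sharp in~\cite{GBT}.

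Rubboli, Arqand and Wilde~\cite{RAW} proved decomposition rules for log-Euclidean conditional mutual information. Their non-optimised rules have $1/(\gamma-1)$ in place of $\gamma'$, a shift which reappears in our case $\nu=0$. George, Berta and Tomamichel~\cite{GeBT} bounded another R\'enyi conditional mutual information by differences of sandwiched conditional entropies. We do not treat conditional mutual information.

\section{Interpolation framework}\label{sec:int}

The two-part norms of Pisier involve an optimisation over states on one subsystem. In~\cite{McK} this optimisation is removed before interpolating, and the remaining weights are required to commute. We keep the optimisation and add a fixed weight which need not commute with the optimised state.

\subsection{A weighted two-part functional}

Fix $\rho_{AB}\in\Den(AB)$, $\tau\in\Pos^*(A)$, $\sigma\in\Pos^*(B)$ and $\kappa\in\R$. Let $J$ be the open interval of those $s$ for which $1+\kappa s$ and $1+(\kappa-1)s$ are both positive. For $s\in J$, an operator $K$ on $B$ and $x,y\in\R$, put
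\begin{align*}
T_s(K)&=\left\|\rho_{AB}^{\frac{1+\kappa s}2}\big(\tau^{-\frac s2}\otimes K\big)\right\|^2_{2/(1+(\kappa-1)s)},\\
f(s,x,y)&=\log\opt_{\xi\in\Den^*(B)}T_s\big(\sigma^{\frac x2}\xi^{\frac y2}\big).
\end{align*}
The number $T_s(K)$ depends only on $KK^\dagger$, and is a non-decreasing, positively homogeneous function of it. Since $\xi^y\leq\id$ for $y\geq0$ and $\xi^y\geq\id$ for $y<0$, the function $f$ is finite.

\begin{theorem}\label{thm:convex}
The function $f$ is convex, and hence continuous, on $J\times\R^2$.
\end{theorem}

\begin{proof}
Take two points $P_k=(s_k,x_k,y_k)$, $k=0,1$, and $\theta\in(0,1)$. Put $y_k^\pm=(\pm y_k)_+$. For any pair of numbers $q_0,q_1$, write $q(\zeta)=(1-\zeta)q_0+\zeta q_1$. We abbreviate the values at $\zeta=\theta$ by $s,x,y,y^+,y^-$, so that $y=y^+-y^-$.

Let $\varepsilon>0$. If $y_k<0$, choose $\xi_k\in\Den^*(B)$ which attains $f(P_k)$ to within $\varepsilon$. Otherwise choose $\xi_k\in\Den^*(B)$ arbitrarily. Define
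\[
X_k=\sigma^{\frac{x_k}2}\xi_k^{-y_k^-}\sigma^{\frac{x_k}2},\qquad
G(\zeta)=X_0^{\frac12}\big(X_0^{-\frac12}X_1X_0^{-\frac12}\big)^{\frac\zeta2}.
\]
Then $G(\zeta)G(\zeta)^\dagger=X_0\#_{\Re\zeta}X_1$.

\emph{Step 1.} We claim that there is a $\chi>0$ with $\tr\chi\leq1$ and
\begin{equation}\label{eq:chi}
X_0\#_\theta X_1=\sigma^{\frac x2}\chi^{-y^-}\sigma^{\frac x2}.
\end{equation}
If $y^-=0$, any invertible state will do. Otherwise~\eqref{eq:chi} defines $\chi$, and
\[
\chi^{y^-}=\sigma^{\frac x2}\big(X_0^{-1}\#_\theta X_1^{-1}\big)\sigma^{\frac x2}.
\]
We have $X_k^{-1}\leq\|\xi_k\|_\infty^{y_k^-}\sigma^{-x_k}$, and the geometric mean is monotone in both arguments. Therefore
\[
\|\chi\|_\infty\leq\|\xi_0\|_\infty^{1-\vartheta}\|\xi_1\|_\infty^{\vartheta},\qquad\vartheta=\theta y_1^-/y^-\in[0,1].
\]
Following Ando and Hiai~\cite{AH}, we apply the same bound to all antisymmetric tensor powers, which respect products, powers and geometric means. Writing $\lambda_j$ for eigenvalues in decreasing order, we find that $(\lambda_j(\chi))_j$ is weakly log-majorised by $(\lambda_j(\xi_0)^{1-\vartheta}\lambda_j(\xi_1)^\vartheta)_j$. Hence $\tr\chi\leq\sum_j\lambda_j(\xi_0)^{1-\vartheta}\lambda_j(\xi_1)^\vartheta\leq1$.

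\emph{Step 2.} By~\eqref{eq:chi} there is a unitary $U$ with $G(\theta)U=\sigma^{x/2}\chi^{-y^-/2}$. For $\omega>0$ with $\tr\omega\leq1$, define
\[
K(\zeta)=G(\zeta)\,U\,\omega^{\frac{y^+(\zeta)}2},\qquad
F(\zeta)=\rho_{AB}^{\frac{1+\kappa s(\zeta)}2}\big(\tau^{-\frac{s(\zeta)}2}\otimes K(\zeta)\big).
\]
The function $F$ is entire and bounded on the strip $0\leq\Re\zeta\leq1$. Let $\Re\zeta=k$. If $y_k<0$, then $K(\zeta)K(\zeta)^\dagger=X_k$. If $y_k\geq0$, then $G(\zeta)$ is $\sigma^{x_k/2}$ times a unitary, so $K(\zeta)K(\zeta)^\dagger=\sigma^{x_k/2}\tilde\omega^{y_k}\sigma^{x_k/2}$ for a unitary conjugate $\tilde\omega$ of $\omega$. In both cases
\[
\log T_{s_k}(K(\zeta))\leq f(P_k)+\varepsilon .
\]
The imaginary powers of $\rho_{AB}$ and $\tau$ do not affect the singular values of $F(\zeta)$. The three-line theorem for quasi-norms (Lemma~\ref{lem:three}) therefore gives
\begin{equation}\label{eq:mid}
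\log T_s\big(\sigma^{\frac x2}\chi^{-\frac{y^-}2}\omega^{\frac{y^+}2}\big)\leq(1-\theta)f(P_0)+\theta f(P_1)+\varepsilon .
\end{equation}

\emph{Step 3.} If $y\leq0$, take $\omega=\chi$. The left-hand side of~\eqref{eq:mid} is then at least $f(s,x,y)$. If $y>0$, let $\xi\in\Den^*(B)$ be arbitrary and define $\omega$ by
\[
\omega^{y^+}=\chi^{\frac{y^-}2}\xi^y\chi^{\frac{y^-}2}.
\]
H\"older's inequality, valid for all positive exponents, gives $\|\omega^{y^+}\|_{1/y^+}\leq1$, that is, $\tr\omega\leq1$. The left-hand side of~\eqref{eq:mid} now equals $\log T_s(\sigma^{x/2}\xi^{y/2})$, and we take the supremum over $\xi$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

For $v\in\R^3$ and $t\neq0$ with $v/t\in J\times\R^2$, write $\hat f(v;t)=tf(v/t)$.

\begin{corollary}\label{cor:sub}
Let $v_0=v_1+v_2$ and $t_0=t_1+t_2$, with each $\hat f(v_k;t_k)$ defined. If $t_0t_1t_2>0$, then
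\[
\hat f(v_0;t_0)\leq\hat f(v_1;t_1)+\hat f(v_2;t_2).
\]
If $t_0t_1t_2<0$, the inequality is reversed.
\end{corollary}

\begin{proof}
The numbers $t_0,-t_1,-t_2$ are the coefficients of an affine dependence among the points $v_k/t_k$. Exactly one of them is positive in the first case, and exactly one is negative in the second. The corresponding point is a convex combination of the other two.
\end{proof}

\subsection{R\'enyi quantities in terms of the functional}

If $\kappa=\alpha'-t_\alpha$ and $s=1/t_\alpha$, then $1+\kappa s=\alpha/z$ and $1+(\kappa-1)s=1/z$. For this $\kappa$ we thus have
\begin{equation}\label{eq:dict1}
D_\ba(\rho_{AB}\|\tau\otimes\sigma^x)=\hat f(1,-x,0;t_\alpha),\qquad
I_\ba(\rho_{AB}\|\tau)=\hat f(1,0,-1;t_\alpha).
\end{equation}
Replacing $\ba$ by $\ba+c$ does not change $\kappa$. For every $\kappa$ we have $T_0(K)=\tr\rho_BKK^\dagger$, and so
\begin{equation}\label{eq:dict2}
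c\log\tr\rho_B\sigma^{\frac1c}=\hat f(0,1,0;c),\qquad
D_\gamma(\rho_B\|\sigma)=\hat f(0,-1,1;\gamma').
\end{equation}
The last identity uses $\opt_\xi\tr X\xi^{1/\gamma'}=\|X\|_\gamma$ for $X\geq0$~\cite[Lemma~12]{ML}.

\section{R\'enyi decomposition rules}\label{sec:rules}

\subsection{Main results}

Denote the smaller and the larger of the two thresholds by
\[
\Delta_-=\min\{\alpha'-\beta',\,t_\alpha-t_\beta\},\qquad\Delta_+=\max\{\alpha'-\beta',\,t_\alpha-t_\beta\}.
\]

\begin{definition}\label{def:cond}
Let $c\neq0$ and $\delta\geq0$.
\begin{itemize}
\item Condition $\CL(c,\delta)$ holds if none of the statements $\alpha>1$, $\beta<1$, $c<0$ is true, or if exactly one is true and $c+\delta\leq\Delta_-$.
\item Condition $\CU(c,\delta)$ holds if none of the statements $\alpha<1$, $\beta>1$, $c>0$ is true, or if exactly one is true and $c-\delta\geq\Delta_+$.
\end{itemize}
\end{definition}

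Our first result concerns arbitrary references.

\begin{theorem}\label{thm:general}
The inequality
\begin{equation}\label{eq:general}
I_{\beta,w}(\rho_{AB}\|\tau_A)\ \geq\ D_{\alpha,z}(\rho_{AB}\|\tau_A\otimes\sigma_B)-D_\gamma(\rho_B\|\sigma_B)
\end{equation}
holds for all systems $A,B$ and all $\rho_{AB}\in\Den(AB)$, $\tau_A\in\Pos^*(A)$, $\sigma_B\in\Pos^*(B)$ if and only if $\CL(\gamma',0)$ holds. The reverse inequality holds for all such data if and only if $\CU(\gamma',0)$ holds. Both conditions remain necessary if only $\tau_A=\rho_A$ and $\sigma_B=\id_B$ are allowed.
\end{theorem}

For $z=\alpha$ and $w=\beta$, both thresholds equal $\alpha'-\beta'$. Taking $\sigma_B=\id_B$ then gives the rules of~\cite{MT,McK} with no lower bound on any order. Taking instead a composite system $BC$ for $B$, with references $\id_A$ and $\id_B\otimes\tau_C$, gives the chain rules of~\cite{Dup}, again with no lower bound.

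The second result classifies the rules between quantities which depend on the state alone.

\begin{theorem}\label{thm:class}
Let $\lambda\in\R$, $\mu,\nu\in\{0,1\}$ and $c=\nu+\frac1{\gamma-1}$. If $\CL\big(c,(\mu-\lambda)_+\big)$ holds, then every state $\rho_{AB}$ satisfies
\begin{equation}\label{eq:lower}
I^{\mu\nu}_{\beta,w}(A:B)_\rho\ \geq\ H_\gamma(\rho_B)-H^\lambda_{\alpha,z}(B|A)_\rho .
\end{equation}
If $\CU\big(c,(\lambda-\mu)_+\big)$ holds, then every state $\rho_{AB}$ satisfies
\begin{equation}\label{eq:upper}
I^{\mu\nu}_{\beta,w}(A:B)_\rho\ \leq\ H_\gamma(\rho_B)-H^\lambda_{\alpha,z}(B|A)_\rho .
\end{equation}
Suppose in addition that
\begin{equation}\label{eq:hyp}
\lambda(1-\alpha)\leq\min\{z,1\}.
\end{equation}
Then each condition is also necessary. When it fails, there are $\varepsilon>0$ and states of arbitrarily large dimension which violate the corresponding inequality by at least $\varepsilon\log\dim(AB)$.
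\end{theorem}

\begin{remark}\rm
Assumption~\eqref{eq:hyp} is automatic for $\lambda=0$. It also holds on the whole data-processing region of~\cite{RGT}. There, for $\alpha<1$, one has $\lambda\leq1$ and $1-\alpha\leq z$. For $\alpha>1$ one has $\lambda(1-\alpha)\leq1-\alpha+z$ and $z\leq\alpha$. Nothing is assumed about $(\beta,w)$.
\end{remark}

\begin{remark}\rm
Two Petz quantities have $\Delta_\pm=\alpha'-\beta'$, so they obey the same rules as two sandwiched quantities. Mixing the families exposes the second threshold. Take the Petz conditional entropy and the sandwiched mutual information, with $\lambda=\mu=0$, $\nu=1$ and $\beta=\gamma=2$. Then~\eqref{eq:lower} holds for all quantum states exactly when $\alpha\leq\frac54$. On classical states the Petz and sandwiched versions of $H^\downarrow$ agree, so there it holds up to $\alpha=\frac43$.
\end{remark}

At a threshold, the term $H_\gamma(\rho_B)$ in the case $\sigma_B=\id_B$ of Theorem~\ref{thm:general} cannot be improved for any marginal, provided $w\geq1-\beta$.

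\begin{proposition}\label{prop:attain}
Let $w\geq1-\beta$ and $\gamma'\in\{\alpha'-\beta',\,t_\alpha-t_\beta\}$. Every $\rho_B\in\Den^*(B)$ has an extension $\rho_{AB}$ such that, for some $\tau_A\in\Pos^*(A)$,
\[
I_{\beta,w}(\rho_{AB}\|\tau_A)=H_\gamma(\rho_B)+D_{\alpha,z}(\rho_{AB}\|\tau_A\otimes\id_B).
\]
One may take a classical copy of $\rho_B$ at the first threshold and a purification at the second.
\end{proposition}

Since Theorem~\ref{thm:general} allows any references, it can be applied to one subsystem after another.

\begin{corollary}\label{cor:multi}
Let $\rho\in\Den(AB_1\cdots B_N)$, $\tau\in\Pos^*(A)$, $\sigma_k\in\Pos^*(B_k)$ and $\gamma_k\in(0,1)\cup(1,\infty)$. If exactly one of $\alpha>1$, $\beta<1$, $\gamma_1<1,\dots,\gamma_N<1$ is true and $\sum_k\gamma_k'\leq\Delta_-$, then
\[
\inf_{\omega_k\in\Den^*(B_k)}D_{\beta,w}\Big(\rho\,\Big\|\,\tau\otimes\bigotimes_k\omega_k\Big)\geq D_{\alpha,z}\Big(\rho\,\Big\|\,\tau\otimes\bigotimes_k\sigma_k\Big)-\sum_kD_{\gamma_k}(\rho_{B_k}\|\sigma_k).
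\]
The inequality is reversed if exactly one of $\alpha<1$, $\beta>1$, $\gamma_1>1,\dots,\gamma_N>1$ is true and $\sum_k\gamma_k'\geq\Delta_+$.
\end{corollary}

With $N=2$, trivial $A$ and identity references, this compares $I^{11}_{\beta,w}(B_1:B_2)$ with $H_{\gamma_1}(\rho_{B_1})+H_{\gamma_2}(\rho_{B_2})-H_\alpha(\rho_{B_1B_2})$. Sandwiched rules of this form appear in~\cite[Corollary~2]{MT}.

\subsection{Proofs}

\subsubsection{Sufficiency}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:general}]
Alongside~\eqref{eq:general} we prove, for any $c\neq0$, that
\begin{equation}\label{eq:fixed}
D_\bb(\rho_{AB}\|\tau\otimes\sigma)\ \geq\ D_\ba(\rho_{AB}\|\tau\otimes\id_B)-c\log\tr\rho_B\sigma^{\frac1c}
\end{equation}
under $\CL(c,0)$, with the reverse inequality under $\CU(c,0)$. This is the $\alpha$-$z$ form of~\cite[Theorem~3.1]{McK}. When discussing~\eqref{eq:general} we set $c=\gamma'$.

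Suppose first that exactly one of the three statements in the condition is true, and that $\ba=\bb+c$. Then $\ba$ and $\bb$ share the same $\kappa$, and $t_\alpha=t_\beta+c$. The product $t_\alpha t_\beta c$ is positive under $\CL$ and negative under $\CU$. Apply Corollary~\ref{cor:sub} to the decompositions
\[
(1,-1,0)=(1,0,-1)+(0,-1,1),\qquad(1,0,0)=(1,-1,0)+(0,1,0).
\]
By~\eqref{eq:dict1} and~\eqref{eq:dict2}, these give~\eqref{eq:general} and~\eqref{eq:fixed} respectively, in the required direction.

Next suppose that exactly one statement is true, but drop the assumption $\ba=\bb+c$. Under $\CL$ we have $\ba\geq\bb+c$. We lower $\ba$ to $\bb+c$ if $\alpha>1$, and otherwise raise $\bb$ to $\ba-c$. The point being moved stays on its side:
\begin{itemize}
\item if $\alpha>1$, then $\beta>1$ and $c>0$, so $\bb+c\in\Ord_+$;
\item if $\alpha,\beta<1$, then $c>0$, so $\ba-c\in\Ord_-$;
\item if $\alpha<1<\beta$, then $\ba-c\geq\bb$, so $\ba-c\in\Ord_+$.
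\end{itemize}
By Lemma~\ref{lem:mono}(a) the move only strengthens the inequality, so the previous case applies. Under $\CU$ we have $\ba\leq\bb+c$. We lower $\bb$ to $\ba-c$ if $\beta>1$, and otherwise raise $\ba$ to $\bb+c$. The same three checks apply with $(\ba,\bb,c)$ replaced by $(\bb,\ba,-c)$.

Finally, suppose that none of the statements is true. Both inequalities become identities when every divergence is replaced by $D$, and $c\log\tr\rho_B\sigma^{1/c}$ by $\tr\rho_B\log\sigma$. By Lemma~\ref{lem:mono}(b) and Jensen's inequality, each term differs from its replacement in the favourable direction.
\end{proof}

To change the value of $\lambda$ we use the following comparison. For $H^\downarrow$ and $H^\uparrow$ of Petz or sandwiched type it goes back to~\cite{TBH}. Monotonicity properties of the full family are studied in~\cite{RGT}.

\begin{lemma}\label{lem:shift}
For $\lambda\in\R$ and $\delta>0$ we have $H^\lambda_\ba(B|A)\leq H^{\lambda+\delta}_\ba(B|A)$. If $\ba$ and $\ba+\delta$ lie on the same side, then also $H^{\lambda+\delta}_\ba(B|A)\leq H^\lambda_{\ba+\delta}(B|A)$.
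\end{lemma}

\begin{proof}
Use $f$ with the roles of $A$ and $B$ exchanged, and with $\tau=\id_B$, $\sigma=\rho_A$ and $\kappa=\alpha'-t_\alpha$. Then $-H^\lambda_\ba=\hat f(v_\lambda;t_\alpha)$, where $v_\lambda=(1,\lambda-1,-\lambda)$. Moreover,
\[
f(0,-1,1)=\log\sup_\xi\tr\xi=0,\qquad f(0,r,-r)=r\inf_\xi D_{1+r,1}(\rho_A\|\xi)=0\quad(r>0).
\]
Corollary~\ref{cor:sub} for $v_\lambda=v_{\lambda+\delta}+(0,-\delta,\delta)$ with $(t_1,t_2)=(t_\alpha,\delta)$ gives the second claim. For $v_{\lambda+\delta}=v_\lambda+(0,\delta,-\delta)$ with $(t_1,t_2)=(t_\alpha,\varepsilon)$ and small $\varepsilon>0$, it gives $\hat f(v_{\lambda+\delta};t_\alpha+\varepsilon)\leq\hat f(v_\lambda;t_\alpha)$. The first claim follows from the continuity of $f$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:class}]
Let $\lambda=\mu$. If $\nu=1$, then $c=\gamma'$ and we use~\eqref{eq:general} with $\sigma=\id_B$. If $\nu=0$, we use~\eqref{eq:fixed} with $\sigma=\rho_B$, noting that $c\log\tr\rho_B^{1+1/c}=-H_\gamma(\rho_B)$. We then set $\tau=\rho_A$ if $\mu=0$, or take the infimum over $\tau\in\Den^*(A)$ on both sides if $\mu=1$. This proves both rules for $\lambda=\mu$.

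The first part of Lemma~\ref{lem:shift} extends~\eqref{eq:lower} to $\lambda>\mu$ and~\eqref{eq:upper} to $\lambda<\mu$.

Consider~\eqref{eq:lower} with $\delta=\mu-\lambda>0$. The point $\ba-\delta$ lies on the same side as $\ba$. This is clear if $\alpha<1$, and if $\alpha>1$ then $\CL(c,\delta)$ gives $\ba-\delta\geq\bb+c\in\Ord_+$. Hence $H^\lambda_\ba\geq H^\mu_{\ba-\delta}$. The pair $(\ba-\delta,\bb)$ satisfies $\CL(c,0)$, so the case $\lambda=\mu$ applies.

For~\eqref{eq:upper} with $\delta=\lambda-\mu>0$ we use $H^\lambda_\ba\leq H^\mu_{\ba+\delta}$ in the same way. If $\alpha<1$, the side is preserved because $\CU(c,\delta)$ gives $\ba+\delta\leq\bb+c\in\Ord_-$.
\end{proof}

\subsubsection{Necessity}

The counterexamples superpose one unlikely block with two likely ones. We can choose whether the unlikely block is detectable from $A$, and whether it is detectable from a purifying system $C$. The first choice produces the shift $\lambda-\mu$ and the second selects the threshold.

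For integers $m,g,l\geq0$, let $X,Y,Y'$ be independent uniform strings of $m$, $l$ and $g$ bits respectively. The \emph{block} $\phi(m,g,l)$ is the classical state in which $A$ holds $(X,Y)$ and $B$ holds $(X,Y')$. It is proportional to a projector $\Pi$ of rank $2^{m+g+l}$, and its marginals are maximally mixed.

\begin{lemma}\label{lem:block}
Assume~\eqref{eq:hyp}. There is an $\eta\in(0,1]$, depending only on $\bb$ and equal to $1$ if $\beta>1$, such that every block $\phi=\phi(m,g,l)$ satisfies
\[
H^\lambda_\ba(B|A)_\phi=g,\qquad\eta m\leq I^{\mu\nu}_\bb(A:B)_\phi\leq m.
\]
Maximally mixed states in the optimisations give the values $g$ and $m$.
\end{lemma}

\begin{proof}
The last sentence is a direct calculation. Put $y=-\lambda/t_\alpha$, so that~\eqref{eq:hyp} says $y\leq1$ and $yz\leq1$. Since $\phi_A=\pi_A$, the norm in~\eqref{eq:H} is an increasing function of
\[
\tr\big(\Pi(\xi^y\otimes\id_B)\Pi\big)^z=2^g\sum_e\bra e\xi^y\ket e^z .
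\]
Here $\{\ket e\}$ is the orthonormal basis of $A$ obtained by diagonalising each diagonal block of $\xi^y$ with respect to $X$. If $y\geq0$, two applications of Jensen's inequality give
\[
\sum_e\bra e\xi^y\ket e^z\leq\sum_e\bra e\xi\ket e^{yz}\leq(\dim A)^{1-yz}.
\]
If $y<0$, both inequalities are reversed. Equality holds at $\xi=\pi_A$, which is therefore optimal.

Now let $\tau$ and $\omega$ be invertible states on $A$ and $B$. If $\beta>1$, then $D_\bb(\phi\|\tau\otimes\omega)\geq D(\phi\|\tau\otimes\omega)\geq m$. If $\beta<1$, let $p$ and $q$ be the distributions of $X$ in $\tau$ and $\omega$. Fidelity does not decrease when both copies of $X$ are measured, so
\[
\big\|\sqrt\phi\sqrt{\tau\otimes\omega}\big\|_1\leq\sum_x\sqrt{2^{-m}p_xq_x}\leq2^{-m/2}.
\]
Thus $D_{1/2}(\phi\|\tau\otimes\omega)\geq m$, and Lemma~\ref{lem:mono}(c) applies.
\end{proof}

Fix integers $m_0,m_1,g_0,g_1\geq0$ and $n\geq1$, and two switches $e_A,e_C\in\{0,1\}$. Take the blocks
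\[
\phi_0=\phi(m_0,g_0,m_1+g_1),\quad\phi_1=\phi(m_1,g_1,m_0+g_1),\quad\phi_2=\phi(m_1,g_1,m_0+g_0).
\]
Let $\ket{\phi_k}\in A_k\otimes B_k\otimes C_k$ purify $\phi_k$, with $\dim C_k$ equal to the rank of $\phi_k$. The third arguments ensure that $\dim A_1=\dim A_0$ and $\dim C_2=\dim C_0$. We regard $A_k,B_k,C_k$ as coordinate subspaces spanning $A,B,C$. Within each system they are mutually orthogonal, with two exceptions: we set $A_1=A_0$ if $e_A=0$, and $C_2=C_0$ if $e_C=0$. Let $\rho_{ABC}$ be the pure state with vector
\begin{equation}\label{eq:psi}
\sum_{k=0}^2\sqrt{p_k}\,\ket{\phi_k},\qquad p_0=2^{-n},\quad p_1=p_2=\tfrac12(1-p_0).
\end{equation}

Any two summands are orthogonal on at least two of the three systems. This is a block version of the free tensors used in~\cite{CVZ}, and it removes all cross terms from the single-system marginals:
\[
\rho_A=\sum_kp_k\pi_{A_k},\qquad\rho_B=\sum_kp_k\pi_{B_k},\qquad\rho_C=\sum_kp_k\pi_{C_k}.
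\]
Below, implied constants depend only on $\ba,\bb,\gamma,\lambda$. The marginal $\rho_A$ acts on $A_k$ as $a_k\pi_{A_k}$, and $\rho_C$ acts on $C_k$ as $q_k\pi_{C_k}$. Since $p_1,p_2\geq\frac14$, we have
\[
\log a_0=-e_An+O(1),\qquad\log q_0=-e_Cn+O(1),
\]
while $\log a_k$, $\log q_k$ and $\log p_k$ are $O(1)$ for $k=1,2$. Write $\ext_\alpha$ for a maximum if $\alpha>1$ and for a minimum if $\alpha<1$.

\begin{lemma}\label{lem:glue}
Assume~\eqref{eq:hyp} and put
\begin{align*}
P&=e_C\alpha'+(1-e_C)t_\alpha-(1-\lambda)e_A,\\
Q&=e_C\beta'+(1-e_C)t_\beta-(1-\mu)e_A-(1-\nu).
\end{align*}
Up to additive errors $O(1)$, the state~\eqref{eq:psi} satisfies
\begin{gather}
\ext_\beta\{\eta m_0-Qn,\ \eta m_1\}\ \leq\ I^{\mu\nu}_\bb(A:B)_\rho\ \leq\ \ext_\beta\{m_0-Qn,\ m_1\},\label{eq:gI}\\
-H^\lambda_\ba(B|A)_\rho=\ext_\alpha\{-g_0-Pn,\ -g_1\},\label{eq:gH}\\
-H_\gamma(\rho_B)=\ext_\gamma\{-m_0-g_0-\gamma'n,\ -m_1-g_1\}.\label{eq:gB}
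\end{gather}
\end{lemma}

\begin{proof}
Eq.~\eqref{eq:gB} follows directly from the form of $\rho_B$. For the others, let $M_k:C\to AB$ be the operator corresponding to $\ket{\phi_k}$, and let $M=\sum_k\sqrt{p_k}M_k$. Then $MM^\dagger=\rho_{AB}$ and $M^\dagger M=\rho_C$. For $r>0$ put
\[
W=M\rho_C^{\frac{r-1}2}=\sum_k\sqrt{p_kq_k^{r-1}}\,W_k,\qquad W_k=M_k\pi_{C_k}^{\frac{r-1}2}.
\]
These satisfy $WW^\dagger=\rho_{AB}^r$ and $W_kW_k^\dagger=\phi_k^r$. Let $K$ be an operator on $AB$ which commutes with the projections onto the $B_k$. The quasi-triangle inequality bounds $\|K^\dagger W\|_p$ above by a constant times the norm of its largest summand. Multiplying on the left by the projection onto $B_k$ bounds it below by the norm of each summand. Hence
\begin{equation}\label{eq:blocks}
\log\big\|\rho_{AB}^{r/2}K\big\|_p^2=\max_k\log\Big(p_kq_k^{r-1}\big\|\phi_k^{r/2}K\big\|_p^2\Big)+O(1).
\end{equation}
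We use this for $(r,p)=(\alpha/z,2z)$ and $(r,p)=(\beta/w,2w)$.

Next we reduce the optimisations to block diagonal operators. An optimised state $\xi$ on $A$ or $B$ enters $KK^\dagger$ through a power $\xi^y$, and we may assume $y\neq0$. Let $\mathcal E$ be the pinching onto the distinct block subspaces of that system, of which there are at most three. Put $\tilde\xi=\mathcal E(\xi^{|y|})^{1/|y|}$. The eigenvalues of a compression of $\xi^{|y|}$ are dominated by those of $\xi^{|y|}$, so every block of $\tilde\xi$ has trace at most one. The pinching inequality gives $\xi^{|y|}\leq3\tilde\xi^{|y|}$, and therefore
\[
\xi^y\leq3\tilde\xi^y\quad(y>0),\qquad\xi^y\geq\tfrac13\tilde\xi^y\quad(y<0).
\]
Passing from $\xi$ to $\tilde\xi$ thus worsens the objective by at most a constant factor. After this replacement~\eqref{eq:blocks} applies, and no block can do better than its own optimum, which is given by Lemma~\ref{lem:block}. Conversely, the uniform mixture of the maximally mixed states on the distinct block subspaces achieves the values $g$ and $m$ of all three blocks at once, up to $O(1)$.

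It remains to collect the weights. Since $t_\alpha\alpha/z=\alpha'$, we obtain, with $g_2=g_1$,
\[
-H^\lambda_\ba(B|A)_\rho=\ext_\alpha\big\{-g_k+t_\alpha\log p_k+(\alpha'-t_\alpha)\log q_k-(1-\lambda)\log a_k\big\}_{k=0,1,2}+O(1).
\]
This is~\eqref{eq:gH}. For the mutual information, the weight added to the value of block $k$ is
\[
t_\beta\log p_k+(\beta'-t_\beta)\log q_k-(1-\mu)\log a_k-(1-\nu)\log p_k .
\]
It equals $-Qn+O(1)$ for $k=0$ and $O(1)$ otherwise, which gives~\eqref{eq:gI}.
\end{proof}

\begin{proof}[Proof of necessity in Theorems~\ref{thm:class} and~\ref{thm:general}]
Put $R=I^{\mu\nu}_\bb(A:B)+H^\lambda_\ba(B|A)-H_\gamma(\rho_B)$, so that~\eqref{eq:lower} says $R\geq0$ and~\eqref{eq:upper} says $R\leq0$. Lemma~\ref{lem:glue} describes each term of $R$ as a minimum or maximum of two entries, up to $O(1)$ and up to the factor $\eta$ in the lower bound of~\eqref{eq:gI}:
\begin{center}
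\begin{tabular}{|c|c|c|c|c|}
\hline
Term & First entry & Second entry & Minimum when & Offset\\ \hline\hline
$I^{\mu\nu}_\bb$ & $m_0-Qn$ & $m_1$ & $\beta<1$ & $m_0-m_1$\\ \hline
$H^\lambda_\ba$ & $g_0+Pn$ & $g_1$ & $\alpha>1$ & $g_0-g_1$\\ \hline
$-H_\gamma$ & $-m_0-g_0-\gamma'n$ & $-m_1-g_1$ & $c<0$ & $m_1+g_1-m_0-g_0$\\ \hline
\end{tabular}
\end{center}
We used that $c$ has the sign of $\gamma-1$. The offsets can be any three integers with sum zero, and we realise them with $\min\{m_0,m_1\}=\min\{g_0,g_1\}=0$. The second entries sum to zero. The first entries sum to $En$, where
\[
E=P-Q-\gamma'=e_C(\alpha'-\beta')+(1-e_C)(t_\alpha-t_\beta)+e_A(\lambda-\mu)-c.
\]
Over the four settings of the switches,
\[
\min E=\Delta_--(\mu-\lambda)_+-c,\qquad\max E=\Delta_++(\lambda-\mu)_+-c.
\]

Suppose that $\CL(c,(\mu-\lambda)_+)$ fails. We need only the upper bound in~\eqref{eq:gI}. There are two cases.

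\emph{Exactly one term is a minimum.} Then some setting of the switches has $E<0$. Give each of the two maxima the offset $Ln$, where $L$ is a large fixed integer. Both are then attained at their first entries. The minimum is at most its first entry, so $R\leq En+O(1)$ as $n\to\infty$.

\emph{At least two terms are minima.} Take $n=1$. Give two minima the offsets $N$ and $-N$, and the remaining term the offset $0$. The term with offset $-N$ lies $N-O(1)$ below its second entry, and the others are within $O(1)$ of theirs. Hence $R\leq-N+O(1)$ as $N\to\infty$.

Now suppose that $\CU(c,(\lambda-\mu)_+)$ fails. We use the lower bound in~\eqref{eq:gI}, in which $\eta=1$ unless $\beta<1$.

\emph{Exactly one term is a maximum.} Choose the switches so that $E>0$, and give each of the two minima the offset $-Ln$. If $\beta<1$, this means $m_0=0$ and $m_1=Ln$, and the lower bound is $\min\{-Qn,\eta Ln\}=m_0-Qn$ for large $L$. So both minima are attained at their first entries, and $R\geq En-O(1)$.

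\emph{At least two terms are maxima.} Take $n=1$. Give two maxima the offsets $N$ and $-N$, and the remaining term the offset $0$. If $\beta<1$, the mutual information is the remaining term, so $m_0=m_1=0$ and $\eta$ plays no role. Hence $R\geq N-O(1)$.

In every case $\log\dim(AB)$ grows linearly in $n$ or $N$. This completes the proof of Theorem~\ref{thm:class}. For $\lambda=\mu=0$ and $\nu=1$, assumption~\eqref{eq:hyp} is automatic, and the two rules are those of Theorem~\ref{thm:general} with $\tau_A=\rho_A$ and $\sigma_B=\id_B$. This completes the proof of that theorem too.
\end{proof}

When $e_C=1$, the state $\rho_{AB}=\sum_kp_k\phi_k$ is classical. Non-classical counterexamples are therefore needed only for the threshold $t_\alpha-t_\beta$.

\subsubsection{Attainment and several subsystems}

\begin{proof}[Proof of Proposition~\ref{prop:attain}]
Write $\rho_B=\sum_xp_x\ket x\bra x$ and $\omega_x=p_x^\gamma/\tr\rho_B^\gamma$. Then
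\begin{equation}\label{eq:escort}
\omega_x(p_x/\omega_x)^{\gamma'}=2^{-H_\gamma(\rho_B)}\quad\text{for all }x.
\end{equation}
We take $\tau_A$ diagonal with entries $\tau_x$, and let $\xi\in\Den^*(B)$.

If $\gamma'=\alpha'-\beta'$, choose $\rho_{AB}=\sum_xp_x\ket{xx}\bra{xx}$, $\tau_x=\omega_x(p_x/\omega_x)^{\alpha'}$ and $s=\beta-1$. Then
\[
D_\bb(\rho_{AB}\|\tau_A\otimes\xi)=\frac1s\log\sum_xp_x^\beta\tau_x^{-s}\bra x\xi^{-1/t_\beta}\ket x^w.
\]
If $\gamma'=t_\alpha-t_\beta$, choose the pure state $\sum_x\sqrt{p_x}\ket{xx}$, $\tau_x=(p_x/\omega_x)^{t_\alpha}$ and $s=1/t_\beta$. Then
\[
D_\bb(\rho_{AB}\|\tau_A\otimes\xi)=\frac1s\log\sum_xp_x\tau_x^{-s}\bra x\xi^{-1/t_\beta}\ket x.
\]
In both cases the same formula with $\ba$ in place of $\bb$ gives $D_\ba(\rho_{AB}\|\tau_A\otimes\id_B)=0$. Since $t_\beta>0$ or $t_\beta\leq-1$, Jensen's inequality shows that replacing $\xi$ by its diagonal does not increase $D_\bb$. For diagonal $\xi$, Eq.~\eqref{eq:escort} turns both expressions into
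\[
H_\gamma(\rho_B)+\frac1s\log\sum_x\omega_x^{1+s}\xi_x^{-s}.
\]
The last term is a classical R\'enyi divergence of order $1+s\geq0$. It is non-negative and vanishes at $\xi=\omega$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
If the one true statement concerns some $\gamma_k$, relabel so that $k=N$. Put $\bb_k=\bb+\gamma_1'+\dots+\gamma_k'$ for $0\leq k<N$, and $\bb_N=\ba$.

For $k<N$, the point $\bb_k$ lies on the same side as $\bb$. For the first inequality the points increase, and if $\beta<1$ they stay below $\ba\in\Ord_-$. For the second they decrease, and if $\beta>1$ they stay above $\ba\in\Ord_+$. Each pair $(\bb_k,\bb_{k-1})$ therefore satisfies $\CL(\gamma_k',0)$, respectively $\CU(\gamma_k',0)$. Define
\[
S_k=\inf_{\omega_{k+1},\dots,\omega_N}D_{\bb_k}(\rho\|\tau\otimes\sigma_1\otimes\dots\otimes\sigma_k\otimes\omega_{k+1}\otimes\dots\otimes\omega_N).
\]
Apply Theorem~\ref{thm:general} with $B=B_k$, and take the infimum over the remaining states on both sides. This gives $S_{k-1}\geq S_k-D_{\gamma_k}(\rho_{B_k}\|\sigma_k)$, respectively its reverse. Summing over $k$ proves the claim.
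\end{proof}

\section{Information exclusion relations}\label{sec:ier}

Let $A$ have dimension $d$. Let $Z$ record a measurement of $A$ in an orthonormal basis $\{\ket j\}$, and let $X$ record a measurement by a POVM $\{E_x\}$ with non-zero elements. The bound of Coles and Piani~\cite{CP} is
\[
r(\mathbb X,\mathbb Z)=\log\Big(d\sum_xc_x\Big),\qquad c_x=\max_j\bra jE_x\ket j.
\]
For two bases and sandwiched quantities, \cite[Theorem~4.5]{McK} obtains Hall's weaker bound when $\alpha'=\beta'+\gamma'$. The bound $r(\mathbb X,\mathbb Z)$ is obtained in~\cite[Theorem~4.7]{McK} under a relation equivalent to $\alpha'=\beta'+\gamma'-1$, which requires a larger $\alpha$. The next result has the better bound together with the better orders.

\begin{corollary}\label{cor:ier}
Suppose that $\CU(\gamma',0)$ holds and that $D_{\beta,w}$ satisfies data-processing. Then, for all $\rho_{AB}\in\Den(AB)$ and $\tau_B\in\Pos^*(B)$,
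\[
\inf_{\xi_X,\omega_B}D_{\beta,w}(\rho_{XB}\|\xi_X\otimes\omega_B)+I_\gamma(\rho_{BZ}\|\tau_B)\leq r(\mathbb X,\mathbb Z)+D_{\alpha,z}(\rho_{AB}\|\id_A\otimes\tau_B),
\]
where the infimum is over invertible states.
\end{corollary}

\begin{proof}
We use the dilation argument of~\cite{CP} and~\cite[Theorem~7.6]{Tom}. Let $V\ket j=\ket j_{Z'}\ket j_Z$ and $\tilde\rho=V\rho_{AB}V^\dagger$. Apply Theorem~\ref{thm:general} to the systems $Z'$ and $ZB$, with references $\id_{Z'}$ and $\id_Z\otimes\tau_B$. This gives
\[
\inf_{\omega_{ZB}}D_\bb(\tilde\rho\|\id_{Z'}\otimes\omega_{ZB})+D_\gamma(\rho_{ZB}\|\id_Z\otimes\tau_B)\leq D_\ba(\rho_{AB}\|\id_A\otimes\tau_B).
\]
The second term is at least $I_\gamma(\rho_{BZ}\|\tau_B)-\log d$. In the first, we pinch with respect to the range of $V$, undo $V$ and measure $\{E_x\}$. The state becomes $\rho_{XB}$, and the reference becomes
\[
\sum_{x,j}\bra jE_x\ket j\,\ket x\bra x\otimes\bra j\omega_{ZB}\ket j\ \leq\ \sum_xc_x\ket x\bra x\otimes\omega_B .
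\]
Data-processing forces $w\geq|\beta-1|$ (see~\cite{Zhang}), so $D_\bb$ is non-increasing in its second argument by operator monotonicity. Normalising the operator on $X$ shows that the first term is at least $\inf D_\bb(\rho_{XB}\|\xi_X\otimes\omega_B)-\log\sum_xc_x$.
\end{proof}

\section{Discussion}\label{sec:disc}

The two earlier ranges for the decomposition rules differ because each proof keeps its Schatten indices at least one, and the proofs use different indices. Theorem~\ref{thm:convex} has no such constraint. The constraint which remains on the orders is forced by the states~\eqref{eq:psi}.

We have not proved necessity in Theorem~\ref{thm:class} when~\eqref{eq:hyp} fails, for example for the optimised sandwiched conditional entropy of order below $\frac12$. These entropies lie outside the data-processing region, and the maximally mixed state need not be optimal in Lemma~\ref{lem:block}. We have also not classified the limiting orders $0$, $1$ and $\infty$, and we make no optimality claim for Corollaries~\ref{cor:multi} and~\ref{cor:ier}.

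A natural next step is to allow a general $\alpha$-$z$ divergence as the marginal term of Theorem~\ref{thm:general}. An exact condition in that setting would bear on the optimality of the tripartite chain rules of~\cite{RGT}.

\appendix
\section{Other useful results}

Interpolation of Schatten quasi-norms is known~\cite{GYZ}. We include a short proof by log-majorisation, in the manner of~\cite{HKT}.

\begin{lemma}\label{lem:three}
Let $F$ be a matrix-valued function which is bounded and continuous on the strip $0\leq\Re\zeta\leq1$ and holomorphic in its interior. Let $p_0,p_1\in(0,\infty)$, $\theta\in(0,1)$ and $\frac1p=\frac{1-\theta}{p_0}+\frac\theta{p_1}$. With $\mathsf M_k=\sup_{u\in\R}\|F(k+iu)\|_{p_k}$, we have $\|F(\theta)\|_p\leq\mathsf M_0^{1-\theta}\mathsf M_1^\theta$.
\end{lemma}

\begin{proof}
By Hirschman's theorem~\cite{Hir}, there are probability measures $\pi_0,\pi_1$ on $\R$, depending only on $\theta$, such that every scalar function $h$ of this kind satisfies
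\[
\log|h(\theta)|\leq(1-\theta)\int\log|h(iu)|\,d\pi_0(u)+\theta\int\log|h(1+iu)|\,d\pi_1(u).
\]
Write $s_j$ for singular values in decreasing order. Let $h(\zeta)$ be the determinant of the compression of $F(\zeta)$ between the first $l$ left and right singular vectors of $F(\theta)$. Then $|h(\zeta)|\leq\prod_{j\leq l}s_j(F(\zeta))$, with equality at $\theta$. Define $y_{k,j}\geq0$ by $\log y_{k,j}=\int\log s_j(F(k+iu))\,d\pi_k(u)$. It follows that $(s_j(F(\theta)))_j$ is weakly log-majorised by $(y_{0,j}^{1-\theta}y_{1,j}^\theta)_j$. With H\"older's inequality this gives $\|F(\theta)\|_p\leq\|y_0\|_{p_0}^{1-\theta}\|y_1\|_{p_1}^\theta$. Finally, $\|y_k\|_{p_k}\leq\mathsf M_k$ by Jensen's inequality.
\end{proof}

The next lemma collects consequences of H\"older's inequality and the Araki--Lieb--Thirring inequality~\cite{Araki}. The latter states that $\|X^\varepsilon Y^\varepsilon\|_{p/\varepsilon}\leq\|XY\|_p^\varepsilon$ for $X,Y\geq0$, $p>0$ and $0<\varepsilon\leq1$.

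\begin{lemma}\label{lem:mono}
Let $\rho$ be a state and let $\sigma$ be positive definite.
\begin{enumerate}
\item[(a)] On each of $\Ord_+$ and $\Ord_-$, $D_\ba(\rho\|\sigma)$ is non-increasing in both coordinates of $\ba$.
\item[(b)] $D_\ba(\rho\|\sigma)\geq D(\rho\|\sigma)$ on $\Ord_+$, and $D_\ba(\rho\|\sigma)\leq D(\rho\|\sigma)$ on $\Ord_-$.
\item[(c)] If $\ba\in\Ord_-$ and $\sigma$ is a state, then $D_\ba(\rho\|\sigma)\geq\min\{1,|\alpha'|,|t_\alpha|\}\,D_{1/2}(\rho\|\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the Araki--Lieb--Thirring inequality, the trace in~\eqref{eq:D} is non-increasing in $z$. This gives monotonicity in $t_\alpha$. For fixed $t_\alpha$, the norm in~\eqref{eq:D} is $\|\rho^{\alpha'/2t_\alpha}\sigma^{-1/2t_\alpha}\|_{2t_\alpha/(\alpha'-1)}$. It does not increase when $\alpha'/t_\alpha$ grows by $\delta>0$, by H\"older's inequality and $\|\rho^{\delta/2}\|_{2/\delta}=1$. For either sign of $t_\alpha$, this gives monotonicity in $\alpha'$.

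(b) By continuity we may take $\rho$ invertible. The trace in~\eqref{eq:D} is at least its limit as $z\to\infty$, which is $\tr2^{\alpha\log\rho+(1-\alpha)\log\sigma}$ by the Lie--Trotter formula. By the Peierls--Bogoliubov inequality this is at least $2^{(\alpha-1)D(\rho\|\sigma)}$.

(c) Put $\varepsilon=\min\{1,\alpha/z,(1-\alpha)/z\}$. H\"older's inequality removes the excess powers of the two states, and the Araki--Lieb--Thirring inequality then gives
\[
\big\|\rho^{\frac\alpha{2z}}\sigma^{\frac{1-\alpha}{2z}}\big\|_{2z}\leq\big\|\rho^{\frac\varepsilon2}\sigma^{\frac\varepsilon2}\big\|_{1/\varepsilon}\leq\big\|\sqrt\rho\sqrt\sigma\big\|_1^\varepsilon .
\]
Hence $D_\ba\geq\varepsilon|t_\alpha|D_{1/2}$, which is the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Dup} F.~Dupuis, ``Chain rules for quantum R\'enyi entropies,'' \emph{J. Math. Phys.} 56, 022203, 2015.
\bibitem{MT} A.~McKinlay and M.~Tomamichel, ``Decomposition rules for quantum R\'enyi mutual information with an application to information exclusion relations,'' \emph{J. Math. Phys.} 61, 072202, 2020.
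\bibitem{McK} A.~McKinlay, \emph{R\'enyi divergence inequalities via interpolation, with applications to generalised entropic uncertainty relations}, MSc thesis, University of Technology Sydney, arXiv:2106.10415, 2021.
\bibitem{AD} K.~M.~R.~Audenaert and N.~Datta, ``$\alpha$-$z$-R\'enyi relative entropies,'' \emph{J. Math. Phys.} 56, 022202, 2015.
\bibitem{ML} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr and M.~Tomamichel, ``On quantum R\'enyi entropies: a new generalization and some properties,'' \emph{J. Math. Phys.} 54, 122203, 2013.
\bibitem{WWY} M.~M.~Wilde, A.~Winter and D.~Yang, ``Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy,'' \emph{Commun. Math. Phys.} 331, 593--622, 2014.
\bibitem{HT} M.~Hayashi and M.~Tomamichel, ``Correlation detection and an operational interpretation of the R\'enyi mutual information,'' \emph{J. Math. Phys.} 57, 102201, 2016.
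\bibitem{Burri} L.~Burri, ``Doubly minimized Petz and sandwiched R\'enyi mutual information: Properties,'' arXiv:2406.01699, 2024.
\bibitem{RGT} R.~Rubboli, M.~M.~Goodarzi and M.~Tomamichel, ``Quantum conditional entropies from convex trace functionals,'' arXiv:2410.21976, 2024.
\bibitem{Beigi} S.~Beigi, ``Sandwiched R\'enyi divergence satisfies data processing inequality,'' \emph{J. Math. Phys.} 54, 122202, 2013.
\bibitem{BG} S.~Beigi and M.~M.~Goodarzi, ``Operator-valued Schatten spaces and quantum entropies,'' arXiv:2207.06693, 2022.
\bibitem{Pisier} G.~Pisier, ``Non-commutative vector valued $L_p$-spaces and completely $p$-summing maps,'' \emph{Ast\'erisque} 247, 1998.
\bibitem{GBT} M.~M.~Goodarzi, Y.~Bao and M.~Tomamichel, ``Sharp data-processing region for quantum conditional R\'enyi entropies,'' arXiv:2609.31350, 2026.
\bibitem{RAW} R.~Rubboli, A.~Arqand and M.~M.~Wilde, ``Log-Euclidean R\'enyi conditional mutual information,'' arXiv:2609.34699, 2026.
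\bibitem{GeBT} I.~George, M.~Berta and M.~Tomamichel, ``R\'enyi quantum conditional mutual information,'' arXiv:2612.34883, 2026.
\bibitem{AH} T.~Ando and F.~Hiai, ``Log majorization and complementary Golden--Thompson type inequalities,'' \emph{Linear Algebra Appl.} 197/198, 113--131, 1994.
\bibitem{TBH} M.~Tomamichel, M.~Berta and M.~Hayashi, ``Relating different quantum generalizations of the conditional R\'enyi entropy,'' \emph{J. Math. Phys.} 55, 082206, 2014.
\bibitem{CVZ} M.~Christandl, P.~Vrana and J.~Zuiddam, ``Universal points in the asymptotic spectrum of tensors,'' \emph{J. Amer. Math. Soc.} 36, 31--79, 2023.
\bibitem{CP} P.~J.~Coles and M.~Piani, ``Improved entropic uncertainty relations and information exclusion relations,'' \emph{Phys. Rev. A} 89, 022112, 2014.
\bibitem{Tom} M.~Tomamichel, \emph{Quantum Information Processing with Finite Resources}, Springer, 2016.
\bibitem{Zhang} H.~Zhang, ``From Wigner--Yanase--Dyson conjecture to Carlen--Frank--Lieb conjecture,'' \emph{Adv. Math.} 365, 107053, 2020.
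\bibitem{GYZ} J.~Gu, Z.~Yin and H.~Zhang, ``Interpolation of quasi noncommutative $L_p$-spaces,'' arXiv:1905.08491, 2019.
\bibitem{HKT} F.~Hiai, R.~K\"onig and M.~Tomamichel, ``Generalized log-majorization and multivariate trace inequalities,'' \emph{Ann. Henri Poincar\'e} 18, 2499--2521, 2017.
\bibitem{Hir} I.~I.~Hirschman, ``A convexity theorem for certain groups of transformations,'' \emph{J. Analyse Math.} 2, 209--218, 1952.
\bibitem{Araki} H.~Araki, ``On an inequality of Lieb and Thirring,'' \emph{Lett. Math. Phys.} 19, 167--170, 1990.
\end{thebibliography}

\end{document}
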